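\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}
\newtheorem{myDef}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\softmax}{softmax}

\begin{document}

\title{Sharp Lipschitz Bounds for Multi-Head Self-Attention with Frobenius-Bounded Weights and Their Dependence on Sequence Length}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Self-attention is Lipschitz on bounded sets, and its constant controls the effect of adversarial perturbations. For $N$ tokens of dimension $D$ and $R$ heads, with input and weights of Frobenius norm at most $M$ and $M_\theta$, Gai, Wang and Zhang bounded this constant by $\sqrt R M_\theta^2$ times $a(\sqrt N+1)+\sqrt N$, where $a=M_\theta^2M^2/\sqrt{D/R}$. Later estimates reduce the last factor to $a+\sqrt N$. We study the optimal factor under the same hypotheses. For every $N$ and $a$, it equals $1+3a\min\{1/2,e^a/N\}$ up to a factor of $13$. Its supremum over $N$ is $a/2+1/2+1/(8a)$, with an error exponentially small in $a$. The optimal factor is not monotone in the sequence length. For $N=e^{\omega a+o(a)}$ and large $a$, it is asymptotic to $a/2$ at $\omega=0$, asymptotic to $a\sqrt\omega/2$ for $1/2<\omega<1$, and tends to $1$ for $\omega>1$. The worst case requires $(1+o(1))e^a$ tokens. The proofs use the nuclear norm of the query--key matrix as a budget shared by query and key perturbations.
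\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{mall} changes to an input can alter the prediction of a neural network \cite{szegedy}. A Lipschitz bound limits this effect for all attacks at once. For a linear layer the best bound is a matrix norm. For the self-attention layer of a Transformer \cite{vaswani} there is no global bound \cite{kim}, so both the input and the weights have to be restricted.

Gai, Wang and Zhang \cite{gai} restrict them in the Frobenius norm, which is the norm that weight decay controls. Let $F$ be self-attention with $R$ heads on $N$ tokens in $\mathbb R^D$. Suppose that the input has norm at most $M$ and each weight matrix has norm at most $M_\theta$. Write the largest possible Lipschitz constant as
\begin{equation}\label{eq:Lambda}
\sup \Lip_2(F)=\sqrt R\,M_\theta^2\,\Lambda_N(a),\quad a=\frac{M_\theta^2M^2}{\sqrt{D/R}}.
\end{equation}
Theorem 1 of \cite{gai}, which is used there to explain the robustness of the defense OTAD, states that
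\begin{equation}\label{eq:gai}
\Lambda_N(a)\le a(\sqrt N+1)+\sqrt N.
\end{equation}
The best later estimate that we know, by Yudin \textit{et al.} \cite{yudin}, implies $\Lambda_N(a)\le a+\sqrt N$. Both bounds increase without limit in $N$.

In this paper, we show that neither the growth in $N$ nor the coefficient of $a$ in these bounds is sharp. Theorem~\ref{thm:order} determines $\Lambda_N(a)$ within an absolute factor for all $N$ and $a$. Theorem~\ref{thm:half} gives an explicit bound with leading term $a/2$. Theorem~\ref{thm:main} identifies the worst case,
\begin{equation}\label{eq:main}
\sup_{N}\Lambda_N(a)=\frac a2+\frac12+\frac1{8a}+O(e^{-a/12}),
\end{equation}
and shows that it requires $N=(1+o(1))e^a$.

In detail, the Frobenius bounds place the query--key matrix in a nuclear norm ball. Such a matrix cannot be fully sensitive to both queries and keys unless it also produces a large gap between scores. On a short sequence a large gap saturates the softmax, and the constant is at most $a/2+o(1)$. On an exponentially long sequence, many small tokens can balance one large token despite the gap. This second mechanism has the same leading coefficient and wins in the constant term. On still longer sequences, attention is nearly uniform and $\Lambda_N(a)$ returns to $1$.

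Section II reviews earlier bounds. Section III reduces the layer to one head with scalar values. Section IV states and proves the three theorems, and Section V discusses what remains open.

\section{Related works}
\subsection{Upper bounds for self-attention}
Kim \textit{et al.} \cite{kim} compute the Jacobian of self-attention. Dasoulas \textit{et al.} \cite{dasoulas} relate its norm to the distance of the attention rows from the uniform distribution. Castin \textit{et al.} \cite{castin} work on the larger domain where each token has norm at most $M$. In our normalization they obtain $\sqrt3\,(a^2(4N+1)+N)^{1/2}$ and, following \cite{geshkovski}, the length-free bound $(1+3a)e^{2a}$.

For one head $X\mapsto PXV$ with $P=\softmax(XAX^\top)$, Yudin \textit{et al.} \cite{yudin} bound the Jacobian by
\begin{equation*}
\|V\|_2\Big(\|P\|_2+2\|X\|_2^2\|A\|_2\max_i\|\Sigma_i\|_2\Big),
\end{equation*}
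where $\Sigma_i$ is the softmax Jacobian of row $i$. Since $\|P\|_2\le\sqrt N$ and $\|\Sigma_i\|_2\le1/2$ \cite{yudin,nair}, this gives the factor $a+\sqrt N$. Our first theorem uses the same splitting of the derivative. The other two require a joint estimate of its query and key parts. Havens \textit{et al.} \cite{havens} bound the sensitivity near a given input, and Emadi \cite{emadi} proves length-free bounds when perturbations are measured by their largest token. A recent survey is \cite{luo}.

\subsection{Lower bounds}
Kim \textit{et al.} \cite{kim} obtain quadratic growth in the input radius from a zero query facing keys of large variance. Castin \textit{et al.} \cite{castin} place one token against a cluster of exponentially many tokens. Our examples adapt these two ideas to the Frobenius ball. The main task is to prove that no other input does better.

\subsection{Weight decay and the nuclear norm}
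Frobenius bounds on two factors amount to a nuclear norm bound on their product \cite{srebro}. Kobayashi \textit{et al.} \cite{kobayashi} use this fact to explain the low rank of attention layers trained with weight decay. We use it to bound sensitivity.

\section{Method background}
We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The $e_j$ are coordinate vectors, $\one$ is the all-ones vector, and logarithms are natural. We assume $N\ge2$, $D\ge3$ and $d=D/R\ge2$. The last two conditions are needed only for lower bounds. None of our estimates depends on $D$ or $d$, so we omit them from the notation $\Lambda_N(a)$.

\subsection{Multi-head self-attention}
Let $X\in\mathbb R^{N\times D}$ have rows $x_i^\top$. For $Q^{(r)},K^{(r)},V^{(r)}\in\mathbb R^{D\times d}$ and $W\in\mathbb R^{D\times D}$, put
\begin{align*}
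f^{(r)}(X)&=\softmax\Big(\frac{XQ^{(r)}(XK^{(r)})^\top}{\sqrt d}\Big)XV^{(r)},\\
F(X)&=[f^{(1)}(X),\dots,f^{(R)}(X)]\,W.
\end{align*}
As in \cite{gai}, $\Lip_2(F)$ is the Lipschitz constant of $F$ for the Frobenius norm on the ball $\|X\|_F\le M$. It equals the largest norm of the Jacobian on this ball. The supremum in \eqref{eq:Lambda} is over all $Q^{(r)},K^{(r)},V^{(r)},W$ of Frobenius norm at most $M_\theta$.

\begin{myDef}
A configuration is a tuple $(X,A,w,H)$ with $X,H\in\mathbb R^{N\times D}$, $\|X\|_F,\|H\|_F\le1$, a unit vector $w\in\mathbb R^D$, and a matrix $A\in\mathbb R^{D\times D}$ with $\|A\|_*\le1$ and rank at most $d$. Its response $J\in\mathbb R^N$ is the derivative of
\begin{equation*}
\varphi_{A,w}(X)=\softmax(aXAX^\top)Xw
\end{equation*}
at $X$ in the direction $H$.
\end{myDef}

\begin{lemma}\label{lem:reduce}
$\Lambda_N(a)$ is the maximum of $|J|$ over all configurations.
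\end{lemma}

\begin{IEEEproof}
Let $W_r$ be the $r$-th block of $d$ rows of $W$. The matrix $A_r=Q^{(r)}K^{(r)\top}/M_\theta^2$ has nuclear norm at most $1$. The singular value decompositions $V^{(r)}W_r=\sum_k\sigma_{rk}w_{rk}u_{rk}^\top$ give
\begin{equation*}
F(MX)/M=\sum_{r,k}\sigma_{rk}\,\varphi_{A_r,w_{rk}}(X)\,u_{rk}^\top ,
\end{equation*}
and $\sum_{r,k}\sigma_{rk}\le M_\theta\sum_r\|W_r\|_F\le\sqrt RM_\theta^2$. This proves one inequality.

Conversely, write $A=USU'^\top$, where $U,U'$ have $d$ orthonormal columns and $S\succeq0$ is diagonal. In every head take $Q^{(r)}=M_\theta US^{1/2}$, $K^{(r)}=M_\theta U'S^{1/2}$, $V^{(r)}=M_\theta we_1^\top$ and $W_r=M_\theta R^{-1/2}e_1e_1^\top$. Then $F(MX)/M=\sqrt RM_\theta^2\varphi_{A,w}(X)e_1^\top$.
\end{IEEEproof}

Heads will not appear again, and we reuse the letter $r$.

\subsection{Derivative of one head}
Fix a configuration. Let $p_i^\top$ be the rows of $P=\softmax(aXAX^\top)$, let $h_i^\top$ be the rows of $H$, and set
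\begin{gather*}
\Sigma_i=\operatorname{diag}(p_i)-p_ip_i^\top,\quad g_i=\Sigma_iXw,\quad b_i=|A^\top x_i|,\\
\pi_i=\max_jp_{ij},\quad \omega_i=\frac{\log(N\pi_i)}a,\quad \bar x=\frac1N\sum_jx_j.
\end{gather*}
The form $y^\top\Sigma_iy$ is the variance of $y$ under $p_i$. It is at most $\pi_i|y|^2$ and at most $(\max_j y_j-\min_j y_j)^2/4$. Hence
\begin{equation}\label{eq:Sigma}
0\preceq\Sigma_i\preceq\min\{1/2,\pi_i\}\,I.
\end{equation}
The chain rule gives, as in \cite{kim},
\begin{equation}\label{eq:J}
\begin{aligned}
J_i&=p_i^\top Hw+\tfrac a2\,o_i,\\
o_i&=2h_i^\top AX^\top g_i+2x_i^\top AH^\top g_i.
\end{aligned}
\end{equation}
The two terms of $o_i$ come from the query and from the keys. We write $\mathbf o=(o_i)_i$ and note that
\begin{equation}\label{eq:o}
|o_i|\le2|AX^\top g_i|\,|h_i|+2|g_i|\,b_i.
\end{equation}

Jensen's inequality for the softmax denominator gives
\begin{equation}\label{eq:jensen}
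\log(Np_{ij})\le a\,x_i^\top A(x_j-\bar x).
\end{equation}
Since $|x_j-\bar x|^2=|X^\top(e_j-\one/N)|^2\le1-1/N$, it follows that
\begin{equation}\label{eq:omega}
0\le\omega_i\le b_i\le|x_i|,\qquad\omega_i\le(\log N)/a.
\end{equation}
Finally, convexity of $s\mapsto e^{s/2}$ on $[0,\log N]$ yields
\begin{equation}\label{eq:pi}
\sqrt{\pi_i}\le N^{-1/2}+a|x_i|/\log N.
\end{equation}

\section{Sharp Lipschitz bounds}
\subsection{The order for every sequence length}

\begin{theorem}\label{thm:order}
Let $a>0$, $N\ge2$ and $\kappa=\min\{1/2,e^a/N\}$. Then
\begin{equation*}
\Lambda_N(a)\le2a\kappa+\sqrt{\min\{N,1+a^2\kappa^2\}}\le1+3a\kappa
\end{equation*}
and
\begin{equation*}
\Lambda_N(a)\ge\max\{1,a\kappa/4\}\ge(1+3a\kappa)/13.
\end{equation*}
\end{theorem}

\begin{IEEEproof}
By \eqref{eq:Sigma} and \eqref{eq:omega}, $\|\Sigma_i\|_2\le\kappa$, so \eqref{eq:o} gives $|\mathbf o|\le4\kappa$. The bound on $\Sigma_i$ also holds with $sA$ in place of $A$ for $0\le s\le1$. Integrating in $s$ gives $|p_i-\one/N|\le a\kappa|x_i|$. Thus
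\begin{equation*}
\|P\|_F^2=1+\sum_i|p_i-\one/N|^2\le1+a^2\kappa^2.
\end{equation*}
Also $\|P\|_F^2\le N$, and \eqref{eq:J} proves the upper bound.

At $X=0$ the derivative has norm $1$. Next take $x_1=w$, all other tokens zero, and $A=uw^\top$, where $u$ is a unit vector with
\begin{equation*}
u^\top w=s=\min\{1,\log(N-1)/a\}.
\end{equation*}
Let $h_1=u$ and $h_i=0$ for $i\ge2$. With $p=e^{as}/(e^{as}+N-1)$,
\begin{equation*}
J_1=ps+ap(1-p)(1+s^2)\ge ap(1-p).
\end{equation*}
If $N-1\le e^a$, then $p=1/2$. Otherwise $p(1-p)\ge e^a/(4N)$. In both cases $J_1\ge a\kappa/4$.
\end{IEEEproof}

The upper bound never exceeds $a+\sqrt N$. For fixed $a$, it shows that $\Lambda_N(a)\to1$ as $N\to\infty$.

\subsection{The coefficient one half}
The preceding proof gives the whole norm of $A$ to both terms of $o_i$. The next lemma shows that they share it, up to a term that depends on the scores.

\begin{lemma}\label{lem:budget}
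Let $\|A\|_*\le1$, $|n|=1$ and $\lambda=|An|$. For every $x$,
\begin{equation*}
|A^\top x|\le(1-\lambda)|x|+|x^\top An|.
\end{equation*}
\end{lemma}

\begin{IEEEproof}
We may assume $|x|=1$, $s=x^\top An\ge0$, $\lambda>0$ and $b=|A^\top x|>0$. Write
\begin{align*}
u&=An/\lambda=x\cos\alpha+x'\sin\alpha,\\
v&=A^\top x/b=n\cos\beta+n'\sin\beta,
\end{align*}
with unit vectors $x'\perp x$, $n'\perp n$ and $\alpha,\beta\in[0,\pi/2]$. Let $c=1-(1-\cos\alpha)(1-\cos\beta)\in[0,1]$. In the bases $(x,x')$ and $(n,n')$, the matrix $Z=un^\top+xv^\top-c\,xn^\top$ is
\begin{equation*}
\begin{pmatrix}\cos\alpha\cos\beta&\sin\beta\\ \sin\alpha&0\end{pmatrix}.
\end{equation*}
Its singular values are $1$ and $\sin\alpha\sin\beta$. Therefore $1\ge\langle A,Z\rangle=\lambda+b-cs\ge\lambda+b-s$.
\end{IEEEproof}

We will apply this with a different $n$ in each row. To add up the rows, we need one weight that is compatible with all the resulting values of $\lambda$.

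\begin{lemma}\label{lem:weight}
For a configuration, put $t=\|AX^\top X\|_*\in[0,1]$. Suppose $X^\top z=rn$ with $|z|=|n|=1$ and $r>0$, and let $\lambda=|An|$. Then for all $\alpha,\beta\ge0$,
\begin{equation*}
r^2\big(\lambda\alpha+(1-\lambda)\beta\big)^2\le t\alpha^2+(1-t)\beta^2.
\end{equation*}
\end{lemma}

\begin{IEEEproof}
The matrix $B=X^\top X-r^2nn^\top=X^\top(I-zz^\top)X$ is positive semidefinite, with trace at most $\epsilon=1-r^2$. Hence $t\le r^2\lambda+\epsilon$, that is, $1-t\ge r^2(1-\lambda)$. If also $t\ge r^2\lambda$, convexity of the square proves the claim.

Suppose $t<r^2\lambda$, and put $v=A^\top An/\lambda$. Then $|v|\le1$, $v^\top n=\lambda$ and $|X^\top Xv|\le t$. Consequently
\begin{equation*}
(r^2\lambda-t)^2\le|Bv|^2\le\epsilon\,v^\top Bv\le\epsilon(t-r^2\lambda^2).
\end{equation*}
This rearranges to $0<r^2(\lambda-t)^2\le\epsilon\,t(1-t)$. Thus $0<t<1$ and
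\begin{equation*}
r^2\Big(\frac{\lambda^2}t+\frac{(1-\lambda)^2}{1-t}\Big)=r^2+\frac{r^2(\lambda-t)^2}{t(1-t)}\le1.
\end{equation*}
The Cauchy--Schwarz inequality finishes the proof.
\end{IEEEproof}

The score term in Lemma~\ref{lem:budget} can be large only if the softmax is well below its maximal sensitivity, in the following sense.

\begin{lemma}\label{lem:softmax}
Let $p\in\mathbb R^N$ be a positive probability vector with largest entry $\pi$. Let $g=(\operatorname{diag}(p)-pp^\top)y\ne0$, $v=g^\top y$ and $c=\max\{1/2,2|g|^2/v\}$. Then $c\le1$ and
\begin{equation*}
\frac{2|g|}v\Big|\sum_jg_j\log p_j\Big|\le(1-c)\log(N\pi)+7\sqrt\pi.
\end{equation*}
\end{lemma}

\begin{IEEEproof}
The entries $g_j=p_j(y_j-p^\top y)$ sum to zero. By \eqref{eq:Sigma} and Cauchy--Schwarz,
\begin{equation}\label{eq:v}
v=\sum_j\frac{g_j^2}{p_j}\ge\max\Big\{2|g|^2,\Big(\sum_j|g_j|\Big)^2\Big\}.
\end{equation}
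In particular $c\le1$. Scale $y$ so that $v=4$. Then the positive and negative parts of $g$ each have mass at most $1$. Put $G(s)=\sum_{j:p_j>s}g_j$. Since $G$ vanishes near zero,
\begin{equation*}
\sum_jg_j\log p_j=\int_0^\pi G(s)\,\frac{ds}s.
\end{equation*}
Fix $s$ and let $\nu=1-|G(s)|\in[0,1]$. On $\{j:p_j>s\}$, one sign of $g$ has mass at most $1$ and the other has mass at most $\nu$. The remaining entries contribute at most $4s$ to $|g|^2$. Hence $|g|^2\le2c\le1+\nu^2+4s$, and
\begin{equation*}
\tfrac12|g||G(s)|\le\tfrac12(1+\nu+2s)(1-\nu)\le1-c+3s.
\end{equation*}
The interval $[1/N,\pi]$ therefore contributes at most $(1-c)\log(N\pi)+3\pi$. On $(0,1/N)$ use $|g|\le2\sqrt\pi$ and $|G(s)|=|\sum_{p_j\le s}g_j|\le2\sqrt{Ns}$. This interval contributes at most $4\sqrt\pi$.
\end{IEEEproof}

\begin{theorem}\label{thm:half}
For all $a>0$ and $N\ge2$,
\begin{equation*}
\Lambda_N(a)\le\frac a2+\frac92\min\Big\{\sqrt N,\,1+\frac a{\log N}\Big\}+7.
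\end{equation*}
\end{theorem}

\begin{IEEEproof}
By Theorem~\ref{thm:order} we may assume $a\ge1$. Fix a configuration, and let $t$ be as in Lemma~\ref{lem:weight}.

\emph{Step 1: the rows.} Consider a row with $g=g_i\ne0$. Take $v$ and $c$ from Lemma~\ref{lem:softmax} with $y=Xw$. Write $X^\top g=r|g|n$ with $|n|=1$ and $r\ge0$, and let $\lambda=|An|$. Since $0<v=w^\top X^\top g\le r|g|$, the number $c'=2|g|/r$ is at most $c$. Also $a\,x_i^\top AX^\top g=\sum_jg_j\log p_{ij}$, so Lemma~\ref{lem:softmax} gives
\begin{equation*}
2|g|\,|x_i^\top An|\le(1-c)\omega_i+7\sqrt{\pi_i}/a.
\end{equation*}
By \eqref{eq:o} and Lemma~\ref{lem:budget}, $|o_i|\le Y_i+7\sqrt{\pi_i}/a$, where
\begin{equation*}
Y_i=c'r\big(\lambda r|h_i|+(1-\lambda)|x_i|\big)+(1-c)\omega_i.
\end{equation*}
The coefficients $c'$ and $1-c$ have sum at most $1$. Convexity and Lemma~\ref{lem:weight} give
\begin{align*}
Y_i^2&\le c'\big(tr^2|h_i|^2+(1-t)|x_i|^2\big)+(1-c)\omega_i^2\\
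&\le t\big(2|X^\top g_i|\,|h_i|^2+\tfrac12\omega_i^2\big)+(1-t)|x_i|^2.
\end{align*}
In the last line we used $c'r^2=2|X^\top g_i|$, $1-c\le1/2$, and $\omega_i^2\le t\omega_i^2+(1-t)|x_i|^2$. Rows with $g_i=0$ have $o_i=0$. Summing over the rows, we obtain
\begin{equation}\label{eq:global}
|\mathbf o|\le\sqrt{1-t+t\,\Xi}+7\Pi/a,
\end{equation}
where
\begin{equation*}
\Xi=2\max_k|X^\top g_k|+\frac12\sum_i\omega_i^2,\quad\Pi=\Big(\sum_i\pi_i\Big)^{1/2}.
\end{equation*}

\emph{Step 2: the bound on $\Xi$.} Let $k$ attain the maximum. Let $\Delta$ be the diameter of $\{0\}\cup\{x_j:p_{kj}\ge a^{-2}\}$, and put $\sigma^2=\|X^\top\Sigma_kX\|_2\le1/2$. Thus $\sigma$ is the largest standard deviation, under $p_k$, of a projection of the tokens onto a unit vector. Replacing the tokens with $p_{kj}<a^{-2}$ by zero changes any such standard deviation by at most $1/a$. Hence $\sigma\le\Delta/2+1/a$, which implies
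\begin{equation}\label{eq:diam}
2|X^\top g_k|\le2\sigma^2\le\Delta^2/2+3/a.
\end{equation}
If $\Delta\le1$, then \eqref{eq:omega} gives $\Xi\le1+3/a$.

If $\Delta>1$, then $\Delta=|x_j-x_l|$ for two tokens with $p_{kj},p_{kl}\ge a^{-2}$. Put $m=(x_j+x_l)/2$ and $\tau=\sum_{i\ne j,l}|x_i|^2$, so that $2|m|^2+\tau\le1-\Delta^2/2$. Average \eqref{eq:jensen} in row $k$ over $j$ and $l$. As $(N-2)/N^2\le1/8$,
\begin{equation*}
\frac{\log N}a\le|m-\bar x|+\frac{2\log a}a\le|m|+\sqrt{\frac\tau8}+\frac{2\log a}a.
\end{equation*}
We have $\frac47+\frac13+\frac1{11}<1$ and $44\log^2a\le24a$. By Cauchy--Schwarz, the square of the right side is at most $\frac74|m|^2+\frac38\tau+24/a$. Now \eqref{eq:omega} gives
\begin{equation}\label{eq:sumomega}
\frac12\sum_i\omega_i^2\le\frac\tau2+\frac{\log^2N}{a^2}\le\frac78\Big(1-\frac{\Delta^2}2\Big)+\frac{24}a.
\end{equation}
Since $\Delta^2\le2$, in both cases $\Xi\le1+27/a$.

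\emph{Step 3: conclusion.} We have $|PHw|\le\|P\|_F\le\Pi$. By \eqref{eq:J} and \eqref{eq:global},
\begin{equation*}
|J|\le\frac a2\sqrt{1+\frac{27}a}+\frac92\Pi\le\frac a2+7+\frac92\Pi.
\end{equation*}
Finally $\Pi\le\sqrt N$, and $\Pi\le1+a/\log N$ by \eqref{eq:pi}.
\end{IEEEproof}

The minimum in Theorem~\ref{thm:half} is $O(a/\log a)$ for large $a$, uniformly in $N$, as one sees by separating $N\le a$ from $N>a$. The coefficient $\sqrt N+1$ in \eqref{eq:gai} has thus become $1/2+o(1)$. To find the lower order terms, we examine the configurations that come close to this bound.

\subsection{Sequences with two dominant tokens}
Here we consider sequences of configurations with $a\to\infty$, in which $N$, $D$ and $d$ may vary. A vector tends to zero if its norm does. Relabeling the tokens does not change $|J|$. Put $z=(e_1-e_2)/\sqrt2\in\mathbb R^N$.

\begin{lemma}\label{lem:stable}
Suppose that $\limsup(\log N)/a<1$ and $|J|/a\to1/2$. After passing to a subsequence and relabeling, there are rows $k$ such that
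\begin{equation}\label{eq:two}
z^\top Xw\to1,\qquad p_{k1},\,p_{k2}\to1/2.
\end{equation}
\end{lemma}

\begin{IEEEproof}
We keep the notation of the last proof. Since $\Pi=o(a)$, we have $|\mathbf o|\to1$, and \eqref{eq:global} gives $t(1-\Xi)\to0$. Along a subsequence, one of three cases holds.

If $t\to0$, then $\|AX^\top\|_2^2\le t$ and \eqref{eq:o} give $|\mathbf o|\le2(1+\sqrt t)\max_k|g_k|$. Hence $\max_k|g_k|\to1/2$.

If $\Xi\to1$ and $\Delta>1$, then \eqref{eq:diam} and \eqref{eq:sumomega} force $\Delta^2\to2$ and $\sum_i\omega_i^2\to0$. Hence $2|X^\top g_k|\to1$, and again $|g_k|\to1/2$.

If $\Xi\to1$ and $\Delta\le1$, then $\sum_i\omega_i^2\to1$. By \eqref{eq:jensen}, $\omega_i\le|x_i|\max_j|x_j-\bar x|$, so this maximum tends to $1$. Then $N\to\infty$ and $|\bar x|\le N^{-1/2}\to0$, so one token has $|x_j|\to1$. The other tokens contribute $o(1)$ to $\sum_i\omega_i^2$, and $\omega_j\to1$. This contradicts $\omega_j\le(\log N)/a$.

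We therefore have rows $k$ in which $g=g_k$ satisfies $|g|\to1/2$. By \eqref{eq:v}, $v=g^\top Xw$ satisfies $2|g|^2\le v\le1/2$, and each sign of $g$ has mass at most $1/\sqrt8$. The largest and smallest entries of $g$ must then tend to $\pm1/\sqrt8$. After relabeling, $g-z/2\to0$, and $v\to1/2$ gives $z^\top Xw\to1$. The identity in \eqref{eq:v} gives $1/p_{k1}+1/p_{k2}\le4+o(1)$, so both probabilities tend to $1/2$.
\end{IEEEproof}

\begin{lemma}\label{lem:two}
If \eqref{eq:two} holds, then $\log N=o(a)$ and $|J|\le a/2+o(1)$.
\end{lemma}

\begin{IEEEproof}
Write $X^\top z=rn$ with $|n|=1$ and $r>0$. Then $r\to1$ and $n-w\to0$. Put
\begin{equation*}
\epsilon=1-r^2,\quad\lambda=|An|,\quad\mu=1-\lambda,\quad m=\tfrac12(x_1+x_2).
\end{equation*}
It suffices to prove the claim along some subsequence of every subsequence. We may thus assume that $\lambda$ converges, and that $N$ is constant or tends to infinity. The estimates below hold far enough along the sequence, uniformly in the row.

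The matrix $X'=(I-zz^\top)X$ has rows $m,m,x_3,\dots,x_N$, and $\|X'\|_F^2\le\epsilon$. In particular $|m-\bar x|\le\sqrt\epsilon$. Let
\begin{equation*}
\ell_i=|\log(p_{i1}/p_{i2})|=\sqrt2\,ar\,|x_i^\top An|.
\end{equation*}
Lemma~\ref{lem:budget} gives
\begin{equation}\label{eq:b}
b_i\le\mu|x_i|+\ell_i/a.
\end{equation}
Averaging \eqref{eq:jensen} in row $k$ over $j=1,2$ gives
\begin{equation}\label{eq:logN}
\log N\le ab_k\sqrt\epsilon+O(1)\le a\mu\sqrt\epsilon+O(1)=o(a).
\end{equation}

\emph{Step 1: the shape of $g_i$.} For row $i$, put
\begin{equation*}
\chi=1-p_{i1}-p_{i2},\quad\beta=p_{i1}-p_{i2},\quad\delta_i=\chi+\beta^2.
\end{equation*}
Let $f=2\Sigma_iz$, and let $\perp$ denote the component orthogonal to $z$. Direct calculation gives $f^\top z=1-\delta_i$, $f_1+f_2=\sqrt2\beta\chi$, and $f_j=-\sqrt2\beta p_{ij}$ for $j\ge3$. From $|\beta|+\chi\le1$ we get $|\beta|\chi\le1/4$ and $3|\beta|\chi\le\delta_i$. With \eqref{eq:Sigma}, this shows
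\begin{equation*}
|f|^2\le1-\delta_i,\qquad|f^\perp|^2\le3\beta^2\chi^2\le\delta_i/4.
\end{equation*}
As $\Sigma_i=\sum_{j<l}p_{ij}p_{il}(e_j-e_l)(e_j-e_l)^\top$, the matrix $\Sigma_i-2p_{i1}p_{i2}zz^\top$ is positive semidefinite with trace at most $2\chi$. Applying it to $X'w$ yields
\begin{equation}\label{eq:gshape}
|2g_i-(z^\top Xw)f|\le4\delta_i\sqrt\epsilon.
\end{equation}
Set $\gamma_i=2|g_i|/r$, $\rho_i=\sqrt{0.9\,\delta_i}$ and $\bar\rho_i=\sqrt{1-\rho_i^2}$. Since $|z^\top Xw|\le r$ and $\epsilon\to0$,
\begin{equation*}
\gamma_i^2\le1-0.95\,\delta_i\le\bar\rho_i^2,\qquad2|g_i^\perp|\le0.6\rho_i.
\end{equation*}
Now $X^\top g_i=(z^\top g_i)rn+X'^\top g_i^\perp$, so \eqref{eq:o} gives
\begin{equation}\label{eq:olocal}
|o_i|\le\gamma_ir(r\lambda|h_i|+b_i)+0.6\rho_i\sqrt\epsilon\,|h_i|.
\end{equation}

\emph{Step 2: four kinds of rows.} Call row $i$ balanced if $p_{i1},p_{i2}\ge0.01$. If $N$ is constant, let $\mathcal S$ be the set of balanced rows. If $N\to\infty$, let $\mathcal S$ be the set of balanced rows in $\{1,2\}$. We may assume that $\mathcal S$ is a fixed finite set. Put $u_i=o_i$ for $i\in\mathcal S$, and $u_i=2J_i/a$ otherwise. Thus $|u_i-o_i|\le2\sqrt{\pi_i}/a$. We claim that
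\begin{equation}\label{eq:u}
\begin{aligned}
|u_i|\le{}&\bar\rho_i\,r(r\lambda|h_i|+\mu\xi_i)\\
&+\rho_i(E_i+0.6\sqrt\epsilon\,|h_i|),
\end{aligned}
\end{equation}
where $\xi_i=|x_i|$ for $i\le2$, $\xi_i=(1+o(1))|x_i|$ for $i\ge3$, and $E$ is a nonnegative vector with
\begin{equation*}
|E|\le(0.75\lambda+o(1))\sqrt\epsilon+O(a^{-1}\log a).
\end{equation*}
We derive this from \eqref{eq:olocal} for each kind of row.

(a) Let $i\in\mathcal S$. Then $\ell_i\le100|\beta|=O(\rho_i)$. By \eqref{eq:b}, we can take $E_i=O(1/a)$.

(b) Let $i\notin\mathcal S$ be balanced. Then $i\ge3$, $N\to\infty$, $\ell_i\le\log100$, and $ab_i\ge\log(N/100)$ by \eqref{eq:omega}. So $1/a=o(b_i)$, and \eqref{eq:b} gives $b_i\le(1+o(1))\mu|x_i|$. Since $\bar\rho_i^2\ge0.1$, the factor $1+o(1)$ in $\xi_i$ also absorbs $u_i-o_i$. We take $E_i=0$.

(c) Let $i\ge3$ be unbalanced. Every unbalanced row has $\delta_i\ge3/4-3\min\{p_{i1},p_{i2}\}\ge0.72$. It follows that
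\begin{equation}\label{eq:unbalanced}
\rho_i\ge0.8,\quad\bar\rho_i\le0.75\rho_i,\quad\gamma_i\le0.95\bar\rho_i.
\end{equation}
Using $b_i\le\mu|x_i|+\lambda|x_i|$, we take $E_i=0.75\lambda|x_i|+3\sqrt{\pi_i}/a$. The first terms form a vector of norm at most $0.75\lambda\sqrt\epsilon$. The second terms form a vector of norm $O(1/a)+o(\sqrt\epsilon)$. This is immediate for constant $N$ and follows from \eqref{eq:pi} otherwise.

(d) Let $i\le2$ be unbalanced, and let $j\in\{1,2\}$ have the larger $p_{ij}$. Then $ax_i^\top A(x_j-m)=\ell_i/2$, and $|m-x_l|\le2\sqrt\epsilon$ for $l\ge3$. Therefore
\begin{equation*}
1-p_{ij}\le N\exp(2ab_i\sqrt\epsilon-\ell_i/2).
\end{equation*}
If $1-p_{ij}\le1/a$, then $\operatorname{Tr}\Sigma_i\le2/a$ and $u_i=O(1/a)$. Otherwise $\ell_i\le2\log(aN)+4ab_i\sqrt\epsilon$. Since $|x_i|\to1/\sqrt2$, \eqref{eq:b} and \eqref{eq:logN} then give
\begin{equation*}
b_i\le(1+o(1))\mu|x_i|+O(a^{-1}\log a).
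\end{equation*}
The last inequality in \eqref{eq:unbalanced} absorbs the factor $1+o(1)$. In both cases we can take $E_i=O(a^{-1}\log a)$.

This proves \eqref{eq:u}. Apply Cauchy--Schwarz with $\bar\rho_i^2+\rho_i^2=1$ and sum over $i$. As $|\xi|\le1+o(\epsilon)$ and $r\le1-\epsilon/2$,
\begin{align*}
|u|^2&\le r^2(r\lambda+\mu|\xi|)^2+(|E|+0.6\sqrt\epsilon)^2\\
&\le1-(1+\lambda)\epsilon+o(\epsilon)+(|E|+0.6\sqrt\epsilon)^2.
\end{align*}
On $[0,1]$ we have $(0.75\lambda+0.6)^2\le1+\lambda-0.17$. Hence
\begin{equation}\label{eq:unorm}
|u|^2\le1+O(a^{-2}\log^2a).
\end{equation}

\emph{Step 3: the omitted terms.} By \eqref{eq:J},
\begin{equation*}
\Big(\frac{2|J|}a\Big)^2=|u|^2+\frac4a\sum_{i\in\mathcal S}o_i\,p_i^\top Hw+O(a^{-2}).
\end{equation*}
By \eqref{eq:unorm}, it remains to show that the sum tends to zero when $|u|\to1$.

Put $\zeta_i=\lambda|h_i|+\mu|x_i|$, so that $|\zeta|\le1$. By \eqref{eq:u}, $|u_i|\le\bar\rho_i\zeta_i$ up to an error vector of norm $o(1)$. Since $|u|\to1$, we must have $|u_i|-\zeta_i\to0$ and $\delta_i\zeta_i\to0$. We may assume that $\zeta_i$ converges for $i\in\mathcal S\cup\{1,2\}$. If its limit is zero, then $o_i\to0$. Otherwise $\delta_i\to0$. In that case $p_i-(e_1+e_2)/2\to0$, $2g_i-z\to0$ by \eqref{eq:gshape}, and
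\begin{equation}\label{eq:tight}
\begin{gathered}
b_i\le\mu|x_i|+o(1),\\
|h_i^\top An+x_i^\top AH^\top z|=\zeta_i+o(1).
\end{gathered}
\end{equation}
It is therefore enough to prove $(h_1+h_2)^\top n\to0$.

If $\lim\mu>0$, then \eqref{eq:tight} holds for $i=1$ and forces $|H^\top z|\to1$. Hence $h_1+h_2\to0$. If $\mu\to0$, take $i\in\{1,2\}$. Either $h_i\to0$, or \eqref{eq:tight} gives $b_i\to0$ and $h_i=\pm|h_i|An+o(1)$. As $x_i=\pm n/\sqrt2+o(1)$, the relation $b_i\to0$ implies $n^\top An\to0$. So $h_i^\top n\to0$ in either case.
\end{IEEEproof}

\subsection{Exponentially long sequences}
When $N$ is well above $e^{a/2}$, at most one entry of $P$ can be significant. The problem then reduces to a maximization in one variable.

\begin{lemma}\label{lem:long}
For $s\in\mathbb R$ put $q=e^{as}/(e^{as}+N)$ and $\psi=aq(1-q)$. For $s\ge0$ put
\begin{equation*}
\Psi(s)=\psi\sqrt s+\sqrt{\psi^2s+2\psi qs+q^2}.
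\end{equation*}
Fix $0<\eta\le1/4$. As $a\to\infty$, uniformly for $\log N\ge(1/2+\eta)a$,
\begin{equation*}
\Lambda_N(a)=\max\Big\{1,\max_{1/2\le s\le1}\Psi(s)\Big\}+O(e^{-\eta a/3}).
\end{equation*}
\end{lemma}

\begin{IEEEproof}
Let $x_1$ be the longest token, and put $s=x_1^\top Ax_1$ and $\varepsilon=2e^{-\eta a}$. For $(i,j)\ne(1,1)$ we have $|x_i||x_j|\le1/2$. Also $|\bar x|\le N^{-1/2}\le\varepsilon$, so \eqref{eq:jensen} gives $p_{ij}\le\varepsilon$ for these pairs when $a$ is large. This remains true when $A$ is scaled down. As in Theorem~\ref{thm:order}, rows $i\ge2$ satisfy $|g_i|\le\varepsilon$ and $|p_i-\one/N|\le a\varepsilon|x_i|$. Hence, in norm,
\begin{equation}\label{eq:rest}
(J_i)_{i\ge2}=\Big(\frac1N\sum_{j\ge2}h_j^\top w\Big)\one+O(a\varepsilon).
\end{equation}

The scores $S_j=ax_1^\top Ax_j$ with $j\ge2$ satisfy $|S_j|\le a/2$ and $\sum_j S_j^2\le a^2$. From $|e^S-1|\le|S|+S^2e^{|S|}$ we get
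\begin{equation*}
\Big|\sum_{j\ge2}e^{S_j}-N\Big|\le1+a\sqrt N+a^2e^{a/2}=O(Na^2\varepsilon).
\end{equation*}
Thus $p_{11}=q+O(a^2\varepsilon)$. Since $\sum_{j\ge2}p_{1j}^2\le\varepsilon$, we obtain $p_1=qe_1+O(\sqrt\varepsilon)$ and $\Sigma_1=q(1-q)e_1e_1^\top+O(\sqrt\varepsilon)$. With $C=(A+A^\top)/2$, this gives
\begin{equation*}
J_1=h_1^\top Bw+O(a\sqrt\varepsilon),\qquad B=qI+2\psi\,Cx_1x_1^\top.
\end{equation*}
The main terms here and in \eqref{eq:rest} involve disjoint rows of $H$. Maximizing $|J|$ over $H$ and $w$ therefore gives $\max\{1,\|B\|_2\}+O(a\sqrt\varepsilon)$.

If $s<1/2$, then $q\le\varepsilon$ and $\|B\|_2=O(a\varepsilon)$. Let $s\ge1/2$ and $\nu=|Cx_1||x_1|$. On a plane containing $x_1$ and $Cx_1$, the two singular values of $B$ have product $q^2+2\psi qs$ and difference $2\psi\nu$. On its orthogonal complement, $B=qI$. So
\begin{equation*}
\|B\|_2=\psi\nu+\sqrt{\psi^2\nu^2+2\psi qs+q^2}.
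\end{equation*}

It remains to see that the largest value of $\nu$ is $\sqrt s$. Let $C=C_+-C_-$ be the decomposition into positive and negative parts. Put $t_\pm=\operatorname{Tr}C_\pm$ and $s_\pm=x_1^\top C_\pm x_1$, so that $t_++t_-\le1$ and $s=s_+-s_-$. Since $s_+\ge1/2$, the projection of $x_1$ onto the range of $C_-$ has squared length at most $1/2\le s$. Hence $s_-\le t_-s$ and
\begin{equation*}
\nu^2\le t_+s_++t_-s_-\le t_+s+s_-\le s.
\end{equation*}
Equality holds when $x_1$ and $u$ are unit vectors with $(u^\top x_1)^2=s$, and $A=uu^\top$.
\end{IEEEproof}

\subsection{The worst case}

\begin{theorem}\label{thm:main}
The following statements hold as $a\to\infty$, where $N$ may depend on $a$.
\begin{enumerate}
\item The supremum over all sequence lengths is
\begin{equation*}
\sup_{N\ge2}\Lambda_N(a)=\frac{(2a+1)^2}{8a}+O(e^{-a/12}).
\end{equation*}
\item If $\limsup(\log N)/a<1$, then $\Lambda_N(a)\le a/2+o(1)$. If $\Lambda_N(a)\ge(a+1)/2-o(1)$, then $N/e^a\to1$.
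\item If $(\log N)/a\to\omega$, then
\begin{equation*}
\begin{array}{ll}
\Lambda_N(a)/a\to1/2,&\omega=0,\\
\limsup\Lambda_N(a)/a<1/2,&0<\omega\le1/2,\\
\Lambda_N(a)/a\to\sqrt\omega/2,&1/2<\omega<1,\\
\Lambda_N(a)\to1,&\omega>1.
\end{array}
\end{equation*}
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Theorem~\ref{thm:half} gives $\limsup\Lambda_N(a)/a\le1/2$. Suppose $\limsup(\log N)/a<1$. On any subsequence where $\Lambda_N(a)/a\to1/2$, Lemmas~\ref{lem:stable} and~\ref{lem:two} apply to maximizing configurations. They give a further subsequence with $\Lambda_N(a)\le a/2+o(1)$ and $\log N=o(a)$. This proves the first claim of part 2 and the case $0<\omega\le1/2$ of part 3.

For longer sequences we use Lemma~\ref{lem:long}. For $0\le s\le1$,
\begin{equation}\label{eq:Psi}
2\psi\sqrt s\le\Psi(s)\le2\psi\sqrt s+q,
\end{equation}
with equality on the right at $s=1$. Moreover,
\begin{equation*}
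2\psi+q=\frac{(2a+1)^2}{8a}-2a\Big(q-\frac12-\frac1{4a}\Big)^2.
\end{equation*}
With $\eta=1/4$, this proves the upper bound of part 1 for $\log N\ge3a/4$. Shorter sequences give at most $a/2+o(1)$ by the first paragraph. For the lower bound, take $s=1$ and let $N$ be the integer nearest to $e^a(2a-1)/(2a+1)$. Then $q=1/2+1/(4a)+O(e^{-a})$, and part 1 follows.

Next suppose $\Lambda_N(a)\ge(a+1)/2-o(1)$. The first paragraph shows $\liminf(\log N)/a\ge1$. By Lemma~\ref{lem:long} and \eqref{eq:Psi}, there are $s\in[1/2,1]$ with
\begin{equation*}
2aq(1-q)\sqrt s+q\ge(a+1)/2-o(1).
\end{equation*}
This forces $q\to1/2$, and then $a(1-s)\to0$. Hence $N=e^{as}(1-q)/q=(1+o(1))e^a$, which completes part 2.

Let $1/2<\omega<1$. Then $q(1-q)$ equals its maximum $1/4$ at $s=(\log N)/a$, and tends to zero uniformly outside every neighborhood of $\omega$. Lemma~\ref{lem:long} and \eqref{eq:Psi} give the limit $\sqrt\omega/2$. The case $\omega>1$ follows from Theorem~\ref{thm:order}.

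Finally let $\omega=0$, and fix $0<\tau<1$. Take
\begin{gather*}
x_{1,2}=\pm\sqrt{(1-\tau)/2}\;e_1+\sqrt{\tau/2}\;e_2,\\
A=(1-\tau)e_3e_1^\top+\tau e_2e_2^\top,\quad w=e_1,\quad h_1=e_3,
\end{gather*}
and let all other rows of $X$ and $H$ vanish. The scores in the first row are $a\tau^2/2$ for $j=1,2$ and zero otherwise, so $p_{11}=p_{12}\to1/2$. Formula \eqref{eq:J} gives $J_1=ap_{11}(1-\tau)^2$. Since $\tau$ is arbitrary, $\Lambda_N(a)/a\to1/2$.
\end{IEEEproof}

Together, Theorems~\ref{thm:order} and~\ref{thm:main} give an absolute constant $C_0$ such that, under the hypotheses of \cite[Theorem 1]{gai},
\begin{equation}\label{eq:final}
\Lip_2(F)\le\sqrt R\,M_\theta^2\left(\frac{M_\theta^2M^2}{2\sqrt{D/R}}+C_0\right)
\end{equation}
for every sequence length. For large $a$, any $C_0>1/2$ is admissible and $C_0=1/2$ is not. The factor $2$ in the denominator cannot be increased for any fixed $N\ge2$.

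\section{Conclusion and discussion}
We determined the worst-case Lipschitz constant of multi-head self-attention with Frobenius-bounded input and weights, within an absolute factor for every length and scale. At large scale we found its supremum over lengths up to an exponentially small error. Two nearly opposite tokens give the right leading term but fall short in the constant term. The worst case is one token competing with about $e^a$ others. Three questions remain open.

\textbf{Moderate scales}: Theorems~\ref{thm:order} and~\ref{thm:half} are explicit, but Theorem~\ref{thm:main} uses limiting arguments and gives no numerical threshold for $a$. We do not know whether \eqref{eq:final} holds with $C_0=1$ for every $a$.

\textbf{Intermediate lengths}: For $0<\omega\le1/2$, the example in Theorem~\ref{thm:order} and part 3 of Theorem~\ref{thm:main} place the limit points of $\Lambda_N(a)/a$ in $[1/4,1/2)$. We have not computed them.

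\textbf{Masked attention}: Our proofs use the fact that all rows see the same $N$ tokens. Under a causal mask, short and long rows occur in the same layer, and the two mechanisms studied here may interact.

\begin{thebibliography}{99}
\bibitem{szegedy} C. Szegedy \textit{et al.}, ``Intriguing properties of neural networks,'' in \textit{Proc. ICLR}, 2014.
\bibitem{vaswani} A. Vaswani \textit{et al.}, ``Attention is all you need,'' in \textit{Proc. NeurIPS}, 2017.
\bibitem{kim} H. Kim, G. Papamakarios, and A. Mnih, ``The Lipschitz constant of self-attention,'' in \textit{Proc. ICML}, 2021.
\bibitem{gai} K. Gai, S. Wang, and S. Zhang, ``OTAD: An optimal transport-induced robust model for agnostic adversarial attack,'' arXiv:2408.00329, 2024.
\bibitem{yudin} N. Yudin, S. Kudriashov, A. Gaponov, and M. Rakhuba, ``Pay attention to attention distribution: A new local Lipschitz bound for Transformers,'' arXiv:2507.07814, 2025.
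\bibitem{dasoulas} G. Dasoulas, K. Scaman, and A. Virmaux, ``Lipschitz normalization for self-attention layers with application to graph neural networks,'' in \textit{Proc. ICML}, 2021.
\bibitem{castin} V. Castin, P. Ablin, and G. Peyr\'e, ``How smooth is attention?'' in \textit{Proc. ICML}, 2024, pp. 5817--5840.
\bibitem{geshkovski} B. Geshkovski, C. Letrouit, Y. Polyanskiy, and P. Rigollet, ``The emergence of clusters in self-attention dynamics,'' in \textit{Proc. NeurIPS}, 2023.
\bibitem{nair} P. Nair, ``Softmax is $1/2$-Lipschitz: A tight bound across all $\ell_p$ norms,'' arXiv:2510.23012, 2025.
\bibitem{havens} A. Havens \textit{et al.}, ``Fine-grained local sensitivity analysis of standard dot-product self-attention,'' in \textit{Proc. ICML}, 2024.
\bibitem{emadi} S. M. Emadi, ``Exact attention sensitivity and the geometry of Transformer stability,'' arXiv:2602.18849, 2026.
\bibitem{luo} R. Luo, J. McDermott, and C. O'Riordan, ``Lipschitz continuity in deep learning: A systematic review of theoretical foundations, estimation methods, regularization approaches, and certifiable robustness,'' arXiv:2607.16329, 2026.
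\bibitem{srebro} N. Srebro, J. Rennie, and T. Jaakkola, ``Maximum-margin matrix factorization,'' in \textit{Proc. NeurIPS}, 2004.
\bibitem{kobayashi} S. Kobayashi, Y. Akram, and J. von Oswald, ``Weight decay induces low-rank attention layers,'' arXiv:2410.23819, 2024.
\end{thebibliography}

\end{document}
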